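# Value Improvement Can Slow Down a Softmax Actor: Horizon Exponents 1, 3/2 and 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-Improved Actor Critic algorithms let the critic evaluate a greedier policy than the one that acts. Oren et al. (2025) proved that this preserves convergence in finite-horizon problems and observed that it accelerates learning. We determine how far their guarantee can be strengthened. Our setting is tabular, with horizon $H$, a zero initial critic, one exact backup per iteration, and a uniformly initialized Gumbel (natural policy gradient) actor with step size $\beta\le1/H$. With three actions, large $H$ and $\varepsilon\le H^{-2}$, the actor needs $\Theta(H/(\beta\varepsilon))$ iterations in the worst case to become $\varepsilon$-optimal without value improvement. No value-improvement operator lowers this order, and the practical ones raise it. For every fixed expectile $\tau\in(1/2,1)$, and for Best-of-$N$ with fixed $N\ge3$, it is $H^{3/2}/(\beta\varepsilon)$ up to a factor $O(\log^3H)$. For a fixed mixture of greedy and on-policy backups it is $\Theta(H^2/(\beta\varepsilon))$, the largest order possible for a non-detriment operator. In all these cases the critic never exceeds the optimal values, and the policy it evaluates retains the original rate.

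## 1 Introduction

An Actor Critic algorithm learns a policy by repeatedly moving it towards actions that a learned value function favors. These moves are usually small. Oren et al. (2025) proposed to compensate with *value improvement*: a second operator makes a greedier copy of the acting policy, the critic evaluates the copy, and the copy is discarded. They showed that the underlying Dynamic Programming scheme converges in finite-horizon problems if the actor's operator is sufficient in their sense and the second operator is *non-detriment*, meaning that it never lowers the expected critic value. With the expectile and Best-of-$N$ operators they obtained substantial empirical gains.

Their convergence theorem gives no rate. The experiments suggest that value improvement should improve the known rates of ordinary policy iteration, or at least preserve them. The usual objection to a greedy critic is overestimation, which does not arise in an exact tabular scheme initialized from below.

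We show that even there the rates are not preserved. We study the Gumbel actor of their tabular experiments, with step size $\beta\le1/H$ and one backup per iteration. Our first result is that a critic which mixes greedy and on-policy backups can slow the actor by a factor of order $H$, and that no non-detriment operator has a worse order. The cause is procrastination. The critic assumes that later decisions will be made better than the actor makes them, so the actor learns to pay for postponing a decision, and then postpones it again.

Our main result concerns the expectile and Best-of-$N$ operators, which can only increase action probabilities by a bounded factor. We prove that their worst-case slowdown is $\sqrt H$ up to logarithmic factors, for every fixed $\tau\in(1/2,1)$ or $N\ge3$ and for accuracy $\varepsilon\le H^{-2}$. Both lower bounds use three actions and a uniform initial policy, and they hold at every iteration up to the stated time.

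## 2 Background

We consider a finite Markov Decision Process (MDP) with horizon $H$, start state $s_0$, $A\ge2$ actions, transition kernel $P$ and undiscounted rewards $r(s,a)\in[0,1]$. States include the timestep, so they form layers $0,\dots,H$, and values vanish on layer $H$. We write $J(\pi)=V^\pi(s_0)$ and $J^*=V^*(s_0)$. For a policy $\pi$ and a critic $q$, the function $\pi\cdot q$ maps $s$ to $\sum_a\pi(a|s)q(s,a)$.

**Value-Improved Generalized Policy Iteration.** Algorithm 1 is the scheme of Oren et al. (2025, Algorithm 2) with one backup per iteration, the schedule of their practical pseudocode. The actor uses the Gumbel operator (Danihelka et al., 2022) with a linear transformation, which is also the tabular natural policy gradient update.

> **Algorithm 1.** Start from $q_0=0$ and the uniform policy $\pi_0$. For $n=0,1,\dots$:
>
> 1. $\mu_n=\mathcal I_2(\pi_n,q_n)$ and $v_n=\mu_n\cdot q_n$.
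> 2. $q_{n+1}=r+Pv_n$.
> 3. $\pi_{n+1}(a|s)\propto\pi_n(a|s)\exp(\beta q_{n+1}(s,a))$.

We call $\pi_n$ the *acting* policy and $\mu_n$ the *evaluated* policy. **Throughout, $0<\beta\le1/H$**, so one update changes a logit by at most one.

**Value-improvement operators.** The operator $\mathcal I_2$ is *non-detriment* if $\mathcal I_2(\pi,q)\cdot q\ge\pi\cdot q$. The identity gives ordinary Generalized Policy Iteration, and the greedy operator makes the critic run Value Iteration. Three families lie between these two.

- **Expectile** (Kostrikov et al., 2022). At each state, $\mu(a)\propto\pi(a)\,|\tau-\mathbb 1\{q(a)<z\}|$, where $z$ is the unique number for which this gives $\mu\cdot q=z$. The expectile is taken over actions only, not over transitions.
- **Best-of-$N$.** Here $\mu$ is the law of the best of $N$ independent draws from $\pi$ (see also Ghasemipour et al., 2021).
- **Mixture** (Kakade and Langford, 2002). Here $\mu$ is greedy with probability $\lambda$ and follows $\pi$ otherwise.

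## 3 The Cost of General Value Improvement

We begin with upper bounds, which depend on two properties of the operator.

**Definition 1 (Monotone and bounded operators).** Consider full-support policies at a single state, and let $\mu=\mathcal I_2(\pi,q)$. The operator is *monotone* if $\mu\cdot q$ is a nondecreasing function of the law of $q(a)$, $a\sim\pi$, in the order of stochastic dominance. It is *$\chi$-bounded* if $\sum_a\mu(a)^2/\pi(a)\le1+\chi^2$ always holds.

All five operators above are monotone. The identity has $\chi=0$, the expectile has $1+\chi^2=1/(4\tau(1-\tau))$, and Best-of-$N$ has $1+\chi^2\le N$ (Appendix A.1). The mixture is not bounded.

**Theorem 1 (Rates of Algorithm 1).** *Let $R=H\log(eA)$ and let $\mathcal I_2$ be non-detriment. For every MDP and every $n\ge1$:*

*(a) $J^*-J(\pi_n)\le HR/(\beta n)$.*

*(b) If $\mathcal I_2$ is monotone, then $J^*-J(\mu_n)\le R/(\beta n)$. If it is also $\chi$-bounded, then*
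$$J^*-J(\pi_n)\le\frac{4\,(R+\chi H\sqrt{eR}\,)}{\beta n}.$$

*(c) If $\mathcal I_2$ is greedy and $\beta\le H^{-2}$, then $J^*-J(\pi_n)\le R/(\beta n)$.*

**Proof sketch.** An exponential-weights argument bounds the critic's total shortfall at each state by $R/\beta$. The actor loses this amount plus the differences $(\mu_i-\pi_i)\cdot q_i$ along its own trajectory. For a bounded operator, such a difference requires variance in $q_i$, and variance makes the actor improve. Little room for improvement remains after iteration $n/2$, and Cauchy–Schwarz then gives the square root. See Appendix A.1.

For the identity, part (b) gives $O(H\log A/(\beta\varepsilon))$ iterations. No operator does better in the worst case.

**Proposition 1 (No worst-case acceleration).** *For every $0<\varepsilon\le H/4$ there is an MDP on which, for every $\mathcal I_2$, we have $J^*-J(\pi_n)>\varepsilon$ for all $n\le H\log A/(4\beta\varepsilon)$.*

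*Proof.* Take a path of $H$ states. At each, all actions lead to the next state, one action pays $4\varepsilon/H$, and the others pay nothing. The action gaps do not depend on $\mathcal I_2$. For the stated $n$, the paying action has probability at most $A/(2A-1)\le2/3$, so the loss is at least $4\varepsilon/3$. ∎

Part (a) is weaker than this baseline by a factor $H$. That factor cannot be removed.

**Theorem 2 (Mixtures cost a factor $H$).** *Let $\mathcal I_2$ be the mixture with $\lambda\in(0,1)$. There are $c,H_0>0$, depending only on $\lambda$, such that for all $H\ge H_0$, $\beta\le1/H$ and $0<\varepsilon\le c$, some deterministic three-action MDP has*
$$J^*-J(\pi_n)>\varepsilon\qquad\text{for all }n\le\frac{cH^2}{\beta\varepsilon}.$$

**Proof sketch.** The agent may take one of two exits, or pay a small cost to wait. One exit looks better early in training and the other looks better later. The critic credits waiting with whichever exit is currently better, so waiting gains a logit lead of order $H$ over both. At each state the critic expects to wait only $O(1)$ more steps, and so the lead wears off slowly. Meanwhile the actor waits for $\Omega(H)$ steps. See Appendices A.2 and A.3.

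## 4 The Cost of Expectile and Best-of-N Value Improvement

Theorem 2 uses a critic that can select an action the actor has almost abandoned. Bounded operators cannot do that, and Theorem 1(b) limits their horizon exponent to $3/2$. Our main result is that this exponent is attained.

**Theorem 3 (Practical operators cost a factor $\sqrt H$, up to logarithms).** *Let $\mathcal I_2$ be the expectile with $\tau\in(1/2,1)$ or Best-of-$N$ with $N\ge3$. There are $c,H_0>0$, depending only on $\tau$ or $N$, such that for all $H\ge H_0$, $\beta\le1/H$ and $0<\varepsilon\le H^{-2}$, some MDP with three actions, $O(H\log H)$ states and stochastic transitions has*
$$J^*-J(\pi_n)>\varepsilon\qquad\text{for all }n\le\frac{cH^{3/2}}{\beta\varepsilon\log^3H}.$$

**Proof sketch.** The agent starts in the middle of a corridor of length $O(\log H)$ and pays for each step inside it. Behind the two exits lie subproblems that are learned at staggered times, so the exits take turns looking better. The uniform policy drifts towards the middle. Its greedier copy drifts towards the currently better exit and leaves quickly. We choose the step costs so that all action gaps in the corridor cancel over each period, up to an exponentially small error. The actor then stays almost uniform there, and remains inside for $\Omega(H)$ steps. See Appendix A.4.

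**Intuition for the exponent.** Ignore logarithms. Near iteration $n$, the critic's values can rise by only $H/(\beta n)$ more. If the exits overtake each other $m$ times, each lead has size $H/(\beta nm)$ and lasts $n/m$ iterations. It therefore moves the logits by $H/m^2$, and the actor stays undecided when $m\approx\sqrt H$. This supports a step cost of $\sqrt H/(\beta n)$, which is paid about $H$ times.

**Corollary 1 (Horizon exponents).** *Fix the operator. Let $H$ be sufficiently large, $\beta\le1/H$ and $0<\varepsilon\le H^{-2}$. Over three-action MDPs, the worst-case first iteration at which $J^*-J(\pi_n)\le\varepsilon$ is $1/(\beta\varepsilon)$ times:*

| Operator $\mathcal I_2$ | Dependence on $H$ |
|---|---|
| Identity | $\Theta(H)$ |
| Expectile, $\frac12<\tau<1$, or Best-of-$N$, $N\ge3$ | $\Omega(H^{3/2}/\log^3H)$ and $O(H^{3/2})$ |
| Mixture, $0<\lambda<1$ | $\Theta(H^2)$ |
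| Greedy, if $\beta\le H^{-2}$ | $\Theta(H)$ |

**Where does the loss come from?** In every row $q_n\le Q^*$, and by Theorem 1(b) the evaluated policy is $\varepsilon$-optimal after $O(H/(\beta\varepsilon))$ iterations. The extra factors therefore come from acting with one policy while evaluating another. Theorem 1(b) also gives a safe amount of greedification: an expectile with $\tau-\frac12=O(H^{-1/2})$ keeps the baseline rate.

## 5 Related Work

The closest work is that of Oren et al. (2025). Their Corollary 2 establishes convergence for every non-detriment operator, and their Appendix B.5 asks how greedifying the evaluated policy compares with greedifying the acting policy. Oren et al. (2026) use the same framework to prove asymptotic convergence for an uncertainty-aware actor. We know of no published result that determines the horizon dependence of Algorithm 1 for intermediate operators.

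Without value improvement, rates are well understood. The exponential-weights analysis goes back to Freund and Schapire (1997), and in MDPs to Even-Dar et al. (2009) and Agarwal et al. (2021). Geist et al. (2019) bound the regret under partial evaluation. Liu et al. (2025) obtain a last-iterate $O(1/n)$ rate with one backup per iteration by using monotonicity of the critic. We use that idea too, and the case $\chi=0$ of Theorem 1(b) is a finite-horizon counterpart of their result. Barua and Khodadadian (2026) prove a lower bound of order $\min\{H,H\log A/(\beta n)\}$ for exact natural policy gradient. Proposition 1 only observes that this order survives any value improvement. Theorems 2 and 3 exceed it by polynomial factors.

Li et al. (2021) use states that are learned in succession to slow down the ordinary softmax policy gradient, which is a different actor. The cliff-walking example (Sutton and Barto, 2018) shows that a greedy critic can mislead a policy whose exploration is held fixed, whereas our actor does converge to optimality. The mechanism of Theorem 2 resembles the naive procrastination studied by O'Donoghue and Rabin (1999) and Kleinberg and Oren (2014).

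## 6 Conclusions

For the tabular Gumbel actor with $\beta\le1/H$ and one exact backup per iteration, value improvement preserves convergence but can worsen the worst-case rate. The horizon exponent rises from $1$ to $3/2$ for expectiles and for Best-of-$N$ with $N\ge3$, and to $2$ for mixtures.

Our instances are tuned to the operator and the accuracy, and in Theorem 3 also to the step size. They do not contradict gains on benchmarks. We leave open the logarithmic gap, the exact exponent for Best-of-2, and the case of several backups per iteration.

## A Proofs

### A.1 Theorem 1: upper bounds

**The operators satisfy Definition 1.** The mean, the maximum of the support and the expected maximum of $N$ draws all respect stochastic dominance. So does the expectile, because $|\tau-\mathbb 1\{x<z\}|(x-z)$ increases in $x$ and decreases in $z$. Best-of-$N$ has $\mu\le N\pi$. The expectile has $\mu=\pi W/\mathbb E_\pi W$ with $W\in\{\tau,1-\tau\}$, and
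$$\mathbb E W^2=\mathbb EW-\tau(1-\tau)\le\frac{(\mathbb EW)^2}{4\tau(1-\tau)}.$$

**Notation.** Let $\bar v_n=\pi_n\cdot q_n$, $S_n=\sum_{i=1}^nq_i$ and
$$\Phi_n(s)=\frac1\beta\log\Big(\frac1A\sum_ae^{\beta S_n(s,a)}\Big).$$
As a function of $S_n(s,\cdot)$, this is convex with gradient $\pi_n(\cdot|s)$. Hence, for $0\le m<n$,
$$\pi_m\cdot(S_n-S_m)\le\Phi_n-\Phi_m\le\pi_n\cdot(S_n-S_m).\tag{1}$$
Summing the right inequality over single iterations gives, for rewards of any sign,
$$\sum_{i=1}^nv_i\ge\sum_{i=1}^n\bar v_i\ge\Phi_n\ge\max_aS_n(\cdot,a)-\frac{\log A}\beta.\tag{2}$$

**Lemma 1.** *For all $n$, $0\le q_n\le Q^*$ and $\Phi_n\ge nV^*-R/\beta$.*

*Proof.* The first claim follows by induction on $n$. For the second, we show by induction on $j$ that $\Phi_n(s)\ge nV^*(s)-j\log(eA)/\beta$ when $j$ steps remain from $s$. For an optimal action $a^*$, inequality (2) on the next layer gives
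$$S_n(s,a^*)=nr(s,a^*)+\sum_{i=1}^{n-1}Pv_i(s,a^*)\ge nV^*(s)-H-\frac{(j-1)\log(eA)}\beta.$$
Now apply the last inequality of (2) at $s$, and use $H\le1/\beta$. ∎

**Parts (a) and (c).** By Lemma 1 and (1),
$$n\,\pi_n\cdot Q^*\ge\pi_n\cdot S_n\ge\Phi_n\ge nV^*-R/\beta.$$
Part (a) follows from the telescoping identity $J^*-J(\pi)=\mathbb E_\pi\sum_{h<H}(V^*-\pi\cdot Q^*)(s_h)$.

For the greedy operator, $q_i=Q^*$ when $i\ge H$, so $S_n\ge nQ^*-H^2$. If $\beta\le H^{-2}$, then (2) gives $\Phi_n\ge nV^*-\log(eA)/\beta$. The same argument proves (c).

**Part (b).** Exponential tilting increases the law of $q_i(a)$ in the stochastic order. Thus $q_i\ge q_{i-1}$ implies $v_i\ge v_{i-1}$, and therefore $q_{i+1}\ge q_i$. Since $q_1\ge q_0$, the sequences $q_i$, $v_i$ and $\bar v_i$ are nondecreasing. With (2) and Lemma 1 this gives
$$V^*\ge v_n\ge\bar v_n\ge V^*-R/(\beta n).\tag{3}$$
The Bellman operator of $\mu_n$ maps $q_n$ to $q_{n+1}\ge q_n$. Iterating it shows $Q^{\mu_n}\ge q_n$. So $J(\mu_n)\ge v_n(s_0)$, which proves the first claim.

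For the second claim, let $\pi^z\propto\pi_{i-1}e^{zq_i}$ for $z\in[0,\beta]$. Since $0\le\beta q_i\le1$, we have $\pi^z\ge\pi_i/e$. Consequently,
$$\bar v_i-\bar v_{i-1}\ge(\pi_i-\pi_{i-1})\cdot q_i=\int_0^\beta\mathrm{Var}_{\pi^z}(q_i)\,dz\ge\frac\beta e\mathrm{Var}_{\pi_i}(q_i).$$
By Cauchy–Schwarz, $(v_i-\bar v_i)^2\le\chi^2\,\mathrm{Var}_{\pi_i}(q_i)$.

The claim is trivial for $n\le2$. For $n\ge3$ put $m=\lfloor n/2\rfloor+1$, so that $n/4\le n-m\le m-1$. By Cauchy–Schwarz and (3), at every state,
$$\sum_{i=m}^{n-1}(v_i-\bar v_i)\le\Big((n-m)\frac{e\chi^2}\beta(\bar v_{n-1}-\bar v_{m-1})\Big)^{1/2}\le\frac{\chi\sqrt{eR}}\beta.\tag{4}$$

Since $r=q_{i+1}-Pv_i$, telescoping along a trajectory gives, for every $i$,
$$J(\pi_n)=v_i(s_0)+\mathbb E_{\pi_n}\sum_{h<H}(\pi_n\cdot q_{i+1}-v_i)(s_h).$$
We sum this over $m\le i<n$. Both sides of (1) together give
$$\pi_n\cdot(S_n-S_m)\ge\Phi_n-\Phi_m\ge\sum_{i=m}^{n-1}\pi_i\cdot q_{i+1}\ge\sum_{i=m}^{n-1}\bar v_i.$$
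Also $\sum_{i=m}^{n-1}(V^*-v_i)\le R/\beta$, by (2) and Lemma 1. With (4) we obtain
$$(n-m)(J^*-J(\pi_n))\le(R+\chi H\sqrt{eR})/\beta.\qquad∎$$

### A.2 Building blocks for the lower bounds

We describe the MDPs through costs in $[0,1]$, that is, rewards in $[-1,0]$. Adding $1$ to every reward shifts each $q_n$ by a constant on each layer. For our operators this changes no policy and no suboptimality. With costs, $v_n\le0$. Every transition left unspecified leads to a cost-free path that lasts until the horizon. Let $L=\lfloor H/2\rfloor-1$.

**Binary states.** A binary state has two options: the *single* option is one action, and the *double* option is two identical actions. Define
$$G_n=q_n(\text{single})-q_n(\text{double}),\qquad\theta_n=\beta\sum_{i=1}^nG_i.$$
The actor takes the single option with probability $p(\theta_n)$, where $p(\theta)=e^\theta/(e^\theta+2)$.

Each of our operators raises the probability $p$ of the better option to some $g(p)\ge p$. For the expectile, Best-of-$N$ and the mixture, $g(p)$ is respectively
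$$\frac{\tau p}{\tau p+(1-\tau)(1-p)},\qquad1-(1-p)^N,\qquad\lambda+(1-\lambda)p.$$
Set $\psi_+(\theta)=g(p(\theta))$ and $\psi_-(\theta)=1-g(1-p(\theta))$. These functions are increasing and Lipschitz, with $\psi_-\le p\le\psi_+$ and $0<1-\psi_+(\theta)\le2e^{-\theta}$. The evaluated value is
$$v_n=q_n(\text{double})+\max_\pm\,\psi_\pm(\theta_n)G_n.\tag{5}$$

**Drills.** A *drill of cost $\kappa\in(0,1]$* is a path of $L$ binary states. At each, both options lead to the same next state, the single option is free, and the double option costs $\kappa$.

**Lemma 2.** *A free action that enters a drill has $q_n=-D_n$, where, with $c_g=(1-\psi_+(1))/2$:*

*(i) $0\le D_n\le L\kappa$ and $\beta\sum_nD_n\le2L$;*

*(ii) $\beta\sum_{i\le n}D_i\ge c_gL$ for $n\ge2/(\beta\kappa)$;*

*(iii) if $\kappa=1$, both $D_n$ and $\beta\sum_{i>n}D_i$ are at most $6Le^{-\beta n}$.*

*Proof.* Every drill state has $\theta_n=\beta\kappa n$. By (5), $D_n=\sum_{j=1}^Ld_{n-j}$, where $d_i=\kappa(1-\psi_+(\beta\kappa i))$ for $i\ge1$ and $d_i=0$ otherwise. Parts (i) and (iii) follow from $d_i\le\min\{\kappa,2\kappa e^{-\beta\kappa i}\}$ and $\beta L\le1$. In (ii), each $d_i$ with $1\le i\le1/(\beta\kappa)$ is counted $L$ times. There are at least $1/(2\beta\kappa)$ such indices, and each has $d_i\ge2c_g\kappa$. ∎

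### A.3 Theorem 2: mixtures

Let $y_0=\log(48/c_g)$ and $\kappa=c_g/(8(y_0+1))$. Let $D_n$ and $D'_n$ belong to drills of costs $1$ and $\kappa$. Using Lemma 2(i) for $D'$ up to iteration $\lceil y_0/\beta\rceil$, and Lemma 2(iii) for $D$ afterwards, we get
$$\beta\sum_n\min\{D_n,D'_n\}\le(y_0+1)L\kappa+6Le^{-y_0}=c_gL/4.\tag{6}$$

**The MDP.** The start state is binary, with a free single option and a double option of cost $\kappa$. Both lead to $z_L$. At $z_j$, $1\le j\le L$, two free *exit* actions enter fresh drills of costs $1$ and $\kappa$. The third action *waits*: it costs $\xi=4\varepsilon/L$ and leads to $z_{j-1}$. The state $z_0$ has the same two exits, and its third action duplicates the first exit. This uses $2L+2\le H$ layers, and $J^*=0$.

**Early iterations.** For $n<2/(\beta\kappa)$, the start state alone causes a loss of at least $\kappa(1-p(2))$. This exceeds $\varepsilon$ if $c$ is small enough.

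**Later iterations.** Fix $n$ with $2/(\beta\kappa)\le n\le\lambda c_gL/(4\beta\xi)$, and put $X_j=-\beta\sum_{i\le n}v_i(z_j)$. Because $v_i\le0$,
$$-\beta S_n(z_{j+1},\text{wait})\le\beta n\xi+X_j.$$
We have $v_i=\lambda\max_aq_i+(1-\lambda)\bar v_i$. Applying (6) to the first term and (2) to the second gives
$$X_{j+1}\le\lambda c_gL/4+(1-\lambda)(X_j+\beta n\xi+\log3).$$
Also $X_0\le2L+\log3$, by (2) and Lemma 2(i). Solving the recursion shows that, for $j\ge L/3$ and large $H$,
$$\beta n\xi+X_j\le\frac{c_gL}4+\frac{\beta n\xi+\log3}\lambda+(1-\lambda)^jX_0\le\frac{3c_gL}4.$$

Each exit has $-\beta S_n\ge c_gL$ by Lemma 2(ii). So at each of these states $z_{j+1}$, the actor exits with probability at most $2e^{-c_gL/4}$. With probability above $1/2$ it waits at least $L/2$ times, and its loss exceeds $\xi L/4=\varepsilon$. The range of $n$ extends to $\lambda c_gL^2/(16\beta\varepsilon)$. ∎

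### A.4 Theorem 3: expectile and Best-of-N

All implicit constants depend only on $\tau$ or $N$, and $H$ is sufficiently large. For these operators $g(0)=0$, so $\psi_+(\theta)=O(e^\theta)$.

Define $\rho$ and $\delta$ by $\psi_\pm(0)=\rho\pm\delta$. Then $0<\delta\le1/2$ and $\rho\le2/3$. We also need $\rho>1/3$. For the expectile and Best-of-$N$, direct calculation gives respectively
$$\rho-\frac13=\frac{(2\tau-1)^2}{3(2-\tau)(1+\tau)},\qquad\rho-\frac13=\frac12\Big(\frac13-\frac{2^N-1}{3^N}\Big).$$
These are positive for $\tau>1/2$ and $N\ge3$.

**Parameters.** Let $D_n$ belong to a drill of cost $1$, and let $\Lambda=\beta\sum_nD_n\in[c_gL,2L]$. Set
$$\eta=\frac{\rho-1/3}2,\qquad w=\Big\lceil\frac{\log2H}{\log(1+\eta)}\Big\rceil,\qquad\zeta=w^{-5/2},\qquad m=\big\lceil\sqrt{\Lambda/w}\,\big\rceil,$$
$$T=\Big\lfloor\frac{\delta\zeta H}{700\beta\varepsilon}\Big\rfloor,\qquad B=\lfloor T/H\rfloor,\qquad\alpha=\frac\Lambda{2mT},\qquad\Gamma=\frac\alpha\beta,\qquad\Delta=\frac{\zeta\Gamma}{8mw}.$$
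Here $w$ is the half-length of the corridor, $2T$ is the period, and $B$ is a burn-in time. Since $\varepsilon\le H^{-2}$,
$$\beta T\ge H^{5/2},\qquad\alpha T=\Theta(\sqrt{Hw}),\qquad\frac1{\beta T}\le\Gamma\le1,\qquad\frac\zeta{64}\le\beta\Delta T\le\frac\zeta{16}.\tag{7}$$

#### Step 1: Timers generate a square wave

For each integer $j$ with $-2m<j\le2m$, *timer $j$* is a binary state whose single option is free and whose double option costs $\Gamma$. If $j>0$, the single option enters the drill with probability $j/(2m)$. If $j<0$, the double option enters it with probability $|j|/(2m)$.

Timer $j$ has $G_t=\Gamma-jD_t/(2m)$ for $t\ge1$. By Lemma 2(iii), its logit is $\alpha(t-jT)+O(He^{-\beta t})$. Then (5) gives
$$v_t(j)=-\Gamma+\Gamma\psi_+(\alpha(t-jT))+O(He^{-\beta t}).\tag{8}$$
Define the signal $\hat f$ and its periodic idealization $f$ by
$$\hat f(t)=1+\frac2\Gamma\sum_j(-1)^jv_t(j),$$
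$$f(t)=1+2\sum_{i\in\mathbb Z}\big[\psi_+(\alpha(t-2iT))-\psi_+(\alpha(t-(2i-1)T))\big].$$

Let $B<t\le mT$. By (7), the errors in (8) contribute $O(H^2\beta T\,e^{-\beta T/H})\le e^{-H}$ to $\hat f$. The brackets of $f$ that correspond to no timers sum to $O(e^{-\alpha mT})=O(e^{-\Lambda/2})$. Hence
$$|\hat f(t)-f(t)|\le e^{-\Omega(H)}\qquad(B<t\le mT).\tag{9}$$

For the burn-in, note that each timer has an option with $q_t\ge-\Gamma$ for all $t$. By (2), $\beta\sum_{t\le B}|v_t(j)|\le\alpha B+\log3\le2$. Therefore
$$\sum_{t=0}^B|\hat f(t)|\le B+1+16m/\alpha.\tag{10}$$

The brackets in $f$ are negatives of increments of $\psi_+$ over disjoint intervals, so $|f|\le1$. Telescoping gives $f(t+T)=-f(t)$, so $f$ is $2T$-periodic with mean zero.

Call $t$ *good* if its distance from $T\mathbb Z$ is at least $T/w^4$, and let $\omega(t)=(-1)^{\lfloor t/T\rfloor}$. At most a fraction $3/w^4$ of each period is not good, and the two signs of $\omega$ have equally many good times. At good times,
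$$|f(t)-\omega(t)|=O(e^{-\alpha T/w^4})\le\zeta/w.\tag{11}$$

#### Step 2: The corridor

The corridor states are $(\ell,x)$, for integers $0\le\ell\le L$ and $|x|\le w$. The start state is $(L,0)$, and each step lowers $\ell$ by one. Let $\sigma=1$ for $x\ge0$ and $\sigma=-1$ for $x<0$.

- If $\ell\ge1$ and $|x|<w$, the state is *interior* and binary. Both options cost $\Delta c_\ell(x)$, with $c_\ell(x)\in[0,1]$ chosen in Step 4. The single option moves to $x+\sigma$ with probability $1-\rho$. The double option moves to $x-\sigma$ with probability $\rho$. Otherwise $x$ is unchanged.
- If $\ell\ge1$ and $x=\pm w$, all actions are free and leave $x$ unchanged.
- At $(0,x)$, all actions cost $(w-x)\Delta$. They lead to each even timer with probability $\zeta(w+x)/(4mw)$ and to each odd timer with probability $\zeta(w-x)/(4mw)$.

The corridor, the timers and the drill use $2L+2\le H$ layers and $O(H\log H)$ states. All costs lie in $[0,1]$.

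By construction, $v_{t+1}(0,x)=b(t)+\Delta x\hat f(t)$ for some $b(t)$ that does not depend on $x$. This signal moves up one layer per iteration. For $t\ge0$ we therefore define
$$\hat u_\ell(x,t)=\frac{v_{t+\ell+1}(\ell,x)-b(t)}\Delta,\qquad\hat\theta_\ell(x,t)=\theta_{t+\ell+1}(\ell,x).$$

Let $M_p$ be the interior transition operator when the single option has probability $p$:
$$M_pu(x)=u(x)+p(1-\rho)[u(x+\sigma)-u(x)]+(1-p)\rho[u(x-\sigma)-u(x)].$$
Its mean displacement is $\sigma(p-\rho)$. Put $\nabla=M_1-M_0$, so that $\nabla x=\sigma$ and $|\nabla u|\le2\|u\|_\infty$. By (5), the pair $(\hat u,\hat\theta)$ satisfies, at interior states and for $t\ge1$,
$$\begin{aligned}\theta_\ell(x,t)&=\theta_\ell(x,t-1)+\beta\Delta\,\nabla u_{\ell-1}(x,t),\\u_\ell(x,t)&=\max_\pm M_{\psi_\pm(\theta_\ell(x,t))}u_{\ell-1}(x,t)-c_\ell(x).\end{aligned}\tag{12}$$
On the *boundary*, where $\ell=0$ or $x=\pm w$, we have $\hat u_\ell(x,t)=x\hat f(t)$. The logits at $(\ell,x)$ depend only on the costs $c_{\ell'}$ with $\ell'<\ell$.

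#### Step 3: The burn-in moves the logits little

Suppose $c_{\ell'}\in[0,1]$ for all $\ell'<\ell$. Each corridor layer increases the difference between the largest and smallest value by at most $\Delta$. So at $(\ell,x)$,
$$|G_n|\le\Delta H+2w\Delta|\hat f(n-\ell-1)|,$$
where the last term is absent for $n\le\ell$. By (7) and (10), for $n\le B+\ell+1$,
$$|\theta_n(\ell,x)|\le\beta\Delta(H+2w)(B+H)+\frac{32mw\Delta}\Gamma\le4\beta\Delta T+4\zeta\le5\zeta.\tag{13}$$

#### Step 4: Choosing the costs

The *ideal run* $(u,\theta)$ solves (12) for $t>B$, with boundary values $xf(t)$ and initial logits $\theta_\ell(x,B)=\hat\theta_\ell(x,B)$. Write $y_\ell(x,t)=u_\ell(x,t)-x\omega(t)$.

**Lemma 3.** *There are costs $c_\ell(x)\in[\delta/2,1]$ such that, for all $\ell$, all $x$ and all $t>B$:*

*(a) $u_\ell(x,\cdot)$ is $2T$-periodic with mean zero, and $|\theta_\ell(x,t)|\le6\zeta$ at interior states;*

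*(b) $-w-2(w-x)/\delta\le u_\ell(x,t)\le w$;*

*(c) $|y_\ell(x,t)|\le\delta/4$ if $t$ is good.*

*Proof.* The claims hold on the boundary, where (11) gives $|y|\le\zeta$ at good times. Assume they hold below $\ell$, and let $x$ be interior. None of the constants below depends on $\ell$.

*Part (a).* The function $\nabla u_{\ell-1}(x,\cdot)$ is periodic with mean zero, so $\theta_\ell(x,\cdot)$ is periodic. At good times, $\nabla u_{\ell-1}=\sigma\omega+\nabla y_{\ell-1}$ has sign $\sigma\omega$ and modulus at most $2$. At other times it is $O(w)$ by (b). The logit thus moves by at most $6\beta\Delta T\le\zeta$ within a period, and (13) gives $|\theta_\ell|\le6\zeta$.

The maximum in (12) is now periodic. **We define $c_\ell(x)$ to be its mean over a period.** This proves (a).

*The range of the costs.* For $\omega=\pm1$, let $M^\omega$ act at $x$ as $M_{\rho+\sigma\omega\delta}$. Its mean displacement is $\omega\delta$ throughout the interior. At a good time, the sign of $\nabla u_{\ell-1}$ shows that the maximum in (12) is attained at probability $\rho+\sigma\omega\delta+O(\zeta)$. The maximum therefore equals
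$$x\omega+\delta+M^\omega y_{\ell-1}+O(\zeta).\tag{14}$$
In the mean over a period, the terms $x\omega$ cancel, and the times that are not good contribute $O(w^{-3})=O(\zeta)$. Hence $|c_\ell(x)-\delta|\le\delta/4+O(\zeta)$, and so $c_\ell(x)\in[\delta/2,1]$.

*Part (b).* The upper bound persists because costs are nonnegative. For the lower bound, choose $\psi_+$ in (12) if $x\ge0$ and $\psi_-$ if $x<0$. The mean displacement is then at least $\delta-O(\zeta)\ge\delta/2$. This raises the affine lower bound by at least $1\ge c_\ell(x)$.

*Part (c).* The walks $M^+$ and $M^-$ have constant drift $\pm\delta$. The walk $M_\rho=(M^++M^-)/2$ is a martingale with step variance $2\rho(1-\rho)\ge4/9$. By optional stopping, each of the three reaches $\pm w$ in expected time $O(w^2)$. Unrolling a recursion along the stopped walk gives the following fact, for $M$ any one of them:

> If $z_{\ell'}=Mz_{\ell'-1}+O(\zeta)$ at interior states for all $\ell'\le\ell$, and $z=O(\zeta)$ on the boundary, then $z_\ell=O(w^2\zeta)$.

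By (14), at good times and for all $1\le\ell'\le\ell$,
$$y_{\ell'}=M^\omega y_{\ell'-1}+\delta-c_{\ell'}+O(\zeta).$$
Let $\bar y^+$ and $\bar y^-$ be the averages of $y$ over the good times of each sign in a period. We bound three quantities.

1. For a fixed good $t$ of sign $\omega$, the term $\delta-c_{\ell'}$ cancels from $y(t)-\bar y^\omega$. The fact, with $M^\omega$, bounds this difference by $O(w^2\zeta)$.
2. Since $y$ has mean zero and is $O(w)$ at all times, $\bar y^++\bar y^-=O(w^{-3})=O(\zeta)$ on every layer up to $\ell$.
3. The same term cancels from $z=\bar y^+-\bar y^-$. Using item 2,
$$z_{\ell'}=M_\rho z_{\ell'-1}+\tfrac12(M^+-M^-)(\bar y^+_{\ell'-1}+\bar y^-_{\ell'-1})+O(\zeta)=M_\rho z_{\ell'-1}+O(\zeta).$$
The fact gives $z_\ell=O(w^2\zeta)$.

Together these give $|y_\ell|=O(w^2\zeta)=O(w^{-1/2})\le\delta/4$ at good times. ∎

#### Step 5: The true run follows the ideal run

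Fix the costs of Lemma 3. We use a Gronwall argument in a weighted norm. Let $\nu=H^{1/4}/T\le1$ and
$$E_\ell=\max_x\ \max_{B<t\le mT}e^{-\nu t}\,|\hat u_\ell(x,t)-u_\ell(x,t)|.$$
The two runs have the same logits at $t=B$. Summing the first line of (12) gives
$$e^{-\nu t}|\hat\theta_\ell(x,t)-\theta_\ell(x,t)|\le\frac{2\beta\Delta}{1-e^{-\nu}}E_{\ell-1}\le\zeta H^{-1/4}E_{\ell-1}.\tag{15}$$

Each $M_p$ is nonexpansive in the supremum norm, the functions $\psi_\pm$ are Lipschitz, and $|\nabla u_{\ell-1}|=O(w)$. The second line of (12) therefore gives
$$E_\ell\le\big(1+O(w\zeta H^{-1/4})\big)E_{\ell-1}.$$
This also covers $x=\pm w$, where the error does not change with $\ell$.

By (9), $E_0\le e^{-\Omega(H)}$. The $L$ layers multiply this by at most $e^{O(H^{3/4})}$. Removing the weight costs a further factor $e^{\nu mT}=e^{O(H^{3/4})}$. So (15) yields $|\hat\theta-\theta|\le e^{-\Omega(H)}\le\zeta$. Together with (13) and Lemma 3(a), this shows that **every interior logit satisfies $|\theta_n|\le7\zeta$ at every iteration $n\le mT$.**

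#### Step 6: The actor stays in the corridor

Fix $n\le mT$. At each interior state, $\pi_n$ takes the single option with some probability $p\le1/3+\eta$. For $x\ne0$, the inward probability $(1-p)\rho$ exceeds the outward probability $p(1-\rho)$ by $\rho-p\ge\eta$. Their ratio is thus at least $1+\eta$.

It follows that $(1+\eta)^{|x|}$ does not increase in expectation, except at $x=0$, where it gains at most $1$. After $L$ steps its expectation is at most $H$. The actor therefore reaches $\pm w$ with probability at most $H(1+\eta)^{-w}\le1/2$. Each interior step costs at least $\delta\Delta/2$, so $J(\pi_n)\le-\delta\Delta L/4$.

Now consider the policy that always takes the single option. It spends at most $3w$ expected steps in the interior, pays at most $2w\Delta$ at $\ell=0$, and pays nothing afterwards. So $J^*\ge-5w\Delta$. By (7) and the choice of $T$,
$$J^*-J(\pi_n)\ge\Delta\Big(\frac{\delta L}4-5w\Big)\ge\frac{\delta H\Delta}{10}\ge\frac{\delta\zeta H}{640\,\beta T}>\varepsilon.$$
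This holds for every $n\le mT$, and
$$mT=\Omega\Big(\sqrt{\frac Hw}\cdot\frac H{w^{5/2}\beta\varepsilon}\Big)=\Omega\Big(\frac{H^{3/2}}{\beta\varepsilon\log^3H}\Big).\qquad∎$$
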